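# The Cost of Density Weights in High-Dimensional Median Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

In fixed dimension, quantile regression is best weighted by the error densities. Jung, Lee and MacEachern (2014) showed that rounding the scaled loss over a vanishing window preserves its limit law. We determine how far this procedure is from optimal when $p/n\to\kappa>0$. We treat the median, with Gaussian covariates, known scales in $[1,K]$, and symmetric errors with finite variance and a regular density. For $\kappa\le1/2$ and a window of half-width $h\in[0,1]$, the worst ratio of its limiting squared error to that of weighted least squares has exact order

$$1+\min\Big\{h^{-2/3},\ \Big(\frac{\Lambda}{\log(e+\Lambda)}\Big)^{4/9}\Big\},\qquad \Lambda=K\sqrt\kappa .$$

Under normal errors, this is the order of the largest improvement available to any estimator. For $\kappa$ near one, the true density weights can be worse than no weights by a factor of order $K/\sqrt{\log K}$. We also give explicit weights under which, for normal errors, median regression has efficiency at least $2/\pi$ for every $\kappa<1$ and every distribution of the scales.

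KEYWORDS: Check loss function; heteroscedasticity; high-dimensional asymptotics; median regression

## 1 Introduction

When observations differ in precision, a regression should rely more on the precise ones. Least squares does this with inverse variance weights, which are optimal in every dimension. Quantile regression (Koenker and Bassett, 1978) does it with weights proportional to the error densities at the target quantile. Their optimality is a fixed-dimensional result (Newey and Powell, 1990; Koenker and Zhao, 1994; Koenker, 2005). In that setting, further gains have come from assuming linearity at several quantiles (Chen et al., 2017) and, at second order, from smoothing the loss (Fernandes et al., 2021).

Jung et al. (2014) combined density weights with the rounded check loss of Lee et al. (2012). They proved that, for a sufficiently narrow window, the estimator has the same limit law as weighted quantile regression. They were guided by the analogy with weighted least squares, and they expected any reasonable adjustment for scale to be beneficial.

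The behavior of M-estimators changes when the dimension is proportional to the sample size. El Karoui et al. (2013) described their limiting error by two equations. Rigorous versions are due to Donoho and Montanari (2016), Thrampoulidis et al. (2018) and El Karoui (2018), the last of which allows case-dependent design multipliers and losses. Bean et al. (2013) used these equations to show that the likelihood loss need not be optimal. These papers, the closest to ours, work with a given distribution of the data. To our knowledge, the worst case over the scales has not been determined, and it was not known that density weights can lose an unbounded factor.

In this paper, we find that worst case for median regression with Gaussian covariates, symmetric errors and known scales. The loss is a power of the scale ratio, and we determine it up to constants, including the logarithmic factor. We also show that either of two changes removes it: holding the window fixed, or using weights that depend on the dimension. Section 2 reviews the limiting equations, Section 3 states the results, and Section 4 describes the worst case. Proofs are in the appendix.

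## 2 Overview of Scaled Median Regression in High Dimension

Consider the model $y_i=x_i^\top\beta+\sigma_iu_i$, $i=1,\dots,n$, with $x_i=(s_i,z_i)$. The variables $z_i$, $(s_i,\sigma_i)$ and $u_i$ are all independent, and satisfy the following conditions.

(C-1) The $z_i$ are $N(0,\Sigma_p)$ in $\mathbb R^p$, with $\Sigma_p$ positive definite and $p/n\to\kappa\in(0,1)$.

(C-2) The $(s_i,\sigma_i)$ have a common law that does not depend on $n$. The scale $\sigma_i$ is observed and has distribution $G$ on $[1,K]$. The block $s_i$, which may be absent, is bounded and has fixed dimension, and $Es_is_i^\top$ is positive definite.

(C-3) The $u_i$ have variance one and a common symmetric, bounded density $f$, which is continuous and positive at zero.

For nondegenerate $G$, the choice $s_i=(1,\sigma_i)$ gives an instance of the linear location-scale model of Jung et al. (2014). As in their multivariate simulations, we measure error by averaging over a new covariate vector:

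$$ISE(\hat\beta)=E_x\{x^\top(\hat\beta-\beta)\}^2 .$$

At the median, their rounded loss is a multiple of Huber's function $\rho_h(e)=\max_{|v|\le1}(ve-hv^2/2)$, where $\rho_0(e)=|e|$. Their scaled estimator, with weights $f(0)/\sigma_i$ and penalty parameter $\lambda_\gamma$, minimizes

$$\sum_{i=1}^n\rho_h\{(y_i-x_i^\top\beta)/\sigma_i\},\qquad h=\frac1{2f(0)\lambda_\gamma}. \tag{1}$$

To compare it with other procedures, let $w$ and $\eta$ be measurable functions of $\sigma$, and give case $i$ the loss

$$L_i(e)=\max_{|v|\le w(\sigma_i)}\{ve-\eta(\sigma_i)v^2/2\}.$$

Criterion (1) has $w=1/\sigma$ and $\eta=h\sigma^2$. Median regression with weights $w$ has $\eta=0$. Weighted least squares has $w=\infty$ and $\eta=\sigma^2$.

Write $[e]_w$ for $e$ truncated to $[-w,w]$, and let $Z$ be an independent standard normal variable. For $r,\mu>0$, put $\Psi(e)=\mu[e/(\mu+\eta)]_w$ and consider

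$$E\Psi'(\sigma u+rZ)=\kappa,\qquad E\Psi^2(\sigma u+rZ)=\kappa r^2. \tag{2}$$

**Proposition 1.** *Assume (C-1) through (C-3). Let $w$ be bounded away from $0$ and $\infty$, and let $\eta\ge0$ be bounded.*

*(a) System (2) has exactly one solution $(r,\mu)$. If $\hat\beta$ minimizes $n^{-1}\sum L_i(y_i-x_i^\top\beta)$ up to $o_p(1)$, then $ISE(\hat\beta)\to r^2$ in probability.*

*(b) If some pair $(\bar r,\bar\mu)$ satisfies the first equation and has $E\Psi^2\le\kappa\bar r^2$, then $r\le\bar r$.*

*(c) For weighted least squares, $ISE$ converges in probability to the root $R_{LS}$ of*

$$E\frac{R_{LS}}{R_{LS}+\sigma^2}=\kappa. \tag{3}$$

These are the equations of El Karoui et al. (2013), and we claim no novelty for them. We include a proof because we need nonsmooth case-specific losses and the non-Gaussian block $s_i$.

Let $R_h$ denote the limit for (1), and let $R_{QR}$ denote the limit for unweighted median regression. Since $0\le\rho_0-\rho_h\le h/2$, every vanishing window has the limit $R_0$. This includes the windows $\lambda_\gamma=cn^\alpha$ of Jung et al. (2014).

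Under normal errors, $R_{LS}$ is a lower bound for all estimators. Indeed, take $N(0,T^2I)$ priors, apply the inequality of Anderson (1955) to the Gaussian posterior, and let $T\to\infty$. For every estimator $\tilde\beta$ and every $y$, this gives

$$\sup_\beta\Pr\{ISE(\tilde\beta)>y\}\ge\Pr\{ISE(\hat\beta^{LS})>y\}.$$

Thus, for normal errors, $R_h/R_{LS}$ is exactly the factor by which (1) can be improved.

## 3 Efficiency under Heterogeneous Errors

Conditions (C-1) through (C-3) are assumed throughout this section. Here and in the proofs of the theorems, positive constants $c,C,c_1,\dots$ depend only on $f$, and $\asymp$ denotes equality up to such constants.

### 3.1 The worst case for density weights

**Theorem 1.** *Let $0<\kappa\le1/2$, $K\ge1$ and $0\le h\le1$. With $0^{-2/3}=\infty$, put*

$$\Lambda=K\sqrt\kappa,\qquad M=\min\Big\{h^{-2/3},\ \Big(\frac{\Lambda}{\log(e+\Lambda)}\Big)^{4/9}\Big\}.$$

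*Then*

$$c(1+M)\le\sup_G\frac{R_h}{R_{LS}}\le C(1+M),$$

*where the supremum is over distributions on $[1,K]$. A distribution with at most three atoms achieves the lower bound. For $0<h\le1$, the bound $R_h\le Ch^{-2/3}R_{LS}$ holds for every $\kappa<1$.*

With a vanishing window and $\kappa\le1/2$, the scaled estimator therefore stays within a constant factor of weighted least squares, uniformly in $G$, exactly when $K^2\kappa$ stays bounded. Beyond that range, the loss grows as the $4/9$ power of $K$, up to a logarithm. This applies even to Laplace errors, for which (1) with $h=0$ is maximum likelihood.

The theorem also gives rounding a new role. For normal errors in fixed dimension, rounding can reduce the asymptotic variance by at most the factor $\pi/2$. Here a fixed window can reduce the error by an arbitrarily large factor.

### 3.2 Comparison with equal weights

As $\kappa$ approaches one, density weights can be harmful.

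**Theorem 2.** *Let $K$ be sufficiently large, depending only on $f$.*

*(a) For every $\kappa<1$, $h\in[0,1]$ and $G$,*

$$R_h\le C\frac K{\sqrt{\log K}}R_{LS}.$$

*(b) There are a ratio $\kappa$ with $1-\kappa\asymp K^{-2}$ and a distribution $G$ on $\{1,K\}$ such that*

$$R_0\ge c\frac K{\sqrt{\log K}}\max(R_{LS},R_{QR}).$$

For normal errors $R_{QR}\ge R_{LS}$. In that case, $K/\sqrt{\log K}$ is the exact order of the greatest harm that correct density weights can do, relative to using no weights.

### 3.3 Weights that restore efficiency

The loss can also be removed without rounding. Let $\ell(\sigma)=R_{LS}/(R_{LS}+\sigma^2)$. This is the contribution of a case with scale $\sigma$ to (3), and it plays the role of its least squares leverage. We choose the weight so that the case makes the same contribution to the first equation in (2).

**Theorem 3.** *There is a constant $C_f$, depending only on $f$, with the following property. Define $w(\sigma)$ by*

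$$\Pr\big\{|\sigma u+\sqrt{C_fR_{LS}}\,Z|\le w(\sigma)\ \big|\ \sigma\big\}=\ell(\sigma).$$

*For every $\kappa<1$, $K$ and $G$, median regression with weights $w(\sigma_i)$ has limiting error at most $C_fR_{LS}$. For normal errors one may take $C_f=\pi/2$, so that*

$$w(\sigma)=\sqrt{\sigma^2+\tfrac\pi2R_{LS}}\ \ \Phi^{-1}\Big(\frac{1+\ell(\sigma)}2\Big). \tag{4}$$

*For normal errors, no choice of weights as a function of $\sigma$ guarantees a smaller constant.*

When $\sigma^2\gg R_{LS}$, the weight (4) is asymptotically proportional to $1/\sigma$, as in the classical theory. When $\sigma^2\ll R_{LS}$, it behaves like $\{\pi R_{LS}\log(R_{LS}/\sigma^2)\}^{1/2}$. Once a case is more precise than the fit itself, its weight should grow only very slowly.

## 4 An Example

Take $\kappa=1/2$, $h=0$ and large $K$. Apart from constants and logarithms, the distribution constructed for Theorem 1 is as follows.

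| Group | Scale | Fraction of cases |
|---|---|---|
| Precise | $1$ | about $1/2$ |
| Intermediate | $K^{4/9}$ | $K^{-8/9}$ |
| Noisy | $K$ | about $1/2$ |

On the same scale of approximation, $R_0$ is $K^{4/3}$ and $R_{LS}$ is $K^{8/9}$.

An informal explanation is that there are about as many precise cases as coefficients. The corner of the loss, together with their large weights, makes the fit interpolate almost all of them. Their design matrix is nearly square and badly conditioned, so interpolation amplifies their errors. The same instability is familiar from least squares at the interpolation threshold (Hastie et al., 2022). The intermediate cases could stabilize the fit, but density weights give them too little influence. Both rounding and the weights (4) relax the interpolation.

## 5 Discussion

The results show that the analogy between density weights and inverse variance weights depends on the dimension. They do not conflict with the fixed-dimensional theorems of Jung et al. (2014). They show what the efficiency statement of those theorems becomes in the proportional regime, and how to recover it.

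We have treated only the median, symmetric errors, known scales, and Gaussian high-dimensional covariates. The limit in $n$ is taken first, and the bounds are then uniform in the remaining parameters. The constants in Theorems 1 and 2 have not been optimized, and we make no claim that the loss is large for moderate $K$. Other quantiles and estimated scales remain to be studied.

## Appendix

**Proof of Proposition 1.**

We use the convex Gaussian min-max theorem (Thrampoulidis et al., 2015, building on Gordon, 1988). Let the matrix $\mathbf G$ and the vectors $g,\mathbf Z$ have independent standard normal entries. For compact sets $S,S'$ and continuous $\varphi$, set

$$W_1=\min_{\delta\in S}\max_{v\in S'}\{v^\top\mathbf G\delta+\varphi(\delta,v)\},\qquad W_2=\min_{\delta\in S}\max_{v\in S'}\{\|v\|g^\top\delta+\|\delta\|\mathbf Z^\top v+\varphi(\delta,v)\}.$$

Then $\Pr(W_1<y)\le2\Pr(W_2\le y)$. If the sets are convex and $\varphi$ is convex-concave, then also $\Pr(W_1>y)\le2\Pr(W_2\ge y)$. We apply this conditionally on the $(s_i,\sigma_i,u_i)$. The use below of a convex problem over random variables is in the spirit of Bellec and Koriyama (2023).

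*Existence.* For fixed $r$, $E\Psi'$ increases continuously and strictly from $0$ to $1$ with $\mu$. The first equation thus defines a continuous function $\mu(r)$. Put $\Gamma(r)=E\Psi^2-\kappa r^2$ along this curve.

Since $f$ is bounded, $E\Psi'$ is at most a fixed multiple of $\mu$. Hence $\mu(r)$ is bounded away from zero, and $\Gamma(r)>0$ for small $r$.

As $r\to\infty$, every limit point $a$ of $\mu(r)/r$ satisfies $\Pr(|Z|\le aw)=\kappa$, so $0<a<\infty$. Along the corresponding sequence,

$$\Gamma(r)/r^2\to E[Z]_{aw}^2-\Pr(|Z|\le aw)=-E\{aw(|Z|-aw)_+\}<0.$$

A solution therefore exists. The convergence proved next holds for every solution, which gives uniqueness. Part (b) then follows from the intermediate value theorem.

*A limiting problem.* Fix a solution $(r_*,\mu_*)$, and take $\Sigma_p=I$ without loss of generality. Write $e=\sigma u$. For functions $V$ of $(s,\sigma,u,Z)$ with $|V|\le w$, define

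$$J(V;\zeta,r)=E\{V(e+rZ-s^\top\zeta)-\eta V^2/2\}-r\sqrt\kappa\,\|V\|_2 .$$

Let $V_*=[(e+r_*Z)/(\mu_*+\eta)]_w$. By (2), Gaussian integration by parts and symmetry,

$$\|V_*\|_2=\sqrt\kappa\,r_*/\mu_*,\qquad EZV_*=\sqrt\kappa\,\|V_*\|_2,\qquad EsV_*=0.$$

Thus $J(V_*;\zeta,r)$ is a constant $J_*$.

On the event $|V_*|<w$, the gradient of $J$ in $V$ at $V_*$ is

$$(r-r_*)\frac{\eta r_*Z-\mu_*e}{r_*(\mu_*+\eta)}-s^\top\zeta .$$

The event has positive probability given $(s,\sigma)$, and $e$ has a density. So the gradient vanishes almost surely on the event only if $(\zeta,r)=(0,r_*)$. At every other $(\zeta,r)$, some admissible $V$ with $\|V-V_*\|_2\le1$ has $J(V;\zeta,r)>J_*$.

*Convergence.* Let $\mathcal L_n(\zeta,\delta)$ be the average loss when the coefficient errors in the two blocks are $\zeta$ and $\delta$. The definition of $L_i$ expresses it as a maximum over the box $|v_i|\le w(\sigma_i)$. Put $v_{*i}=V_*(s_i,\sigma_i,u_i,Z_i)$.

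For an upper bound, take $\zeta=0$ and $S=\{\|\delta\|\le r_*\}$. In $W_2$, choose $\delta=-r_*g/\|g\|$ and use $\|v\|\ge v^\top v_*/\|v_*\|$. Since $r_*\|g\|/\|v_*\|\to\mu_*$ in probability,

$$\frac{W_2}n\le\frac1n\max_v\sum_i\{v_i(e_i+r_*Z_i-\mu_*v_{*i})-\eta_iv_i^2/2\}+o_p(1).$$

The maximum is attained at $v_*$, and the right side converges to $J_*$. Hence

$$\min_{\|\delta\|\le r_*}\mathcal L_n(0,\delta)\le J_*+o_p(1).$$

For a lower bound, fix $\epsilon>0$. Let $\mathcal B=\{\|\zeta\|\le\epsilon,\ \|\delta\|\le r_*+\epsilon\}$, and let $\mathcal B'$ be its subset on which $\|\zeta\|=\epsilon$ or $|\|\delta\|-r_*|\ge\epsilon$. The corresponding pairs $(\zeta,r)$ form a compact set that excludes $(0,r_*)$. The function $J$ is uniformly Lipschitz in $(\zeta,r)$, and $\mathcal L_n$ is uniformly Lipschitz in $\zeta$.

We can therefore choose $\xi>0$ and cover this set by finitely many cells, with centers $(\zeta_j,r_j)$ and radial intervals $I_j$, so that:

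- some $V_j$ satisfies $J(V_j;\zeta_j,r)\ge J_*+3\xi$ for all $r\in I_j$;
- replacing $\zeta$ by $\zeta_j$ within a cell changes $\mathcal L_n$ by at most $\xi$.

Take $\zeta=\zeta_j$ and $S=\{\|\delta\|\in I_j\}$. In $W_2$, substitute $v_i=V_j(s_i,\sigma_i,u_i,Z_i)$ and use $g^\top\delta\ge-\|g\|\|\delta\|$. The law of large numbers and the first comparison inequality give $\mathcal L_n\ge J_*+\xi$ on $\mathcal B'$, with probability tending to one.

The set $\mathcal B'$ contains the boundary of $\mathcal B$. By convexity, every $o_p(1)$-minimizer lies in $\mathcal B\setminus\mathcal B'$ with probability tending to one. This proves (a).

For (c), $r^2=\mu=R_{LS}$ solves (2) with $w=\infty$ and $\eta=\sigma^2$. The same argument applies with the box replaced by a ball $\|v\|\le T\sqrt n$. For a large fixed $T$, this does not change $\mathcal L_n$ on $\mathcal B$, with probability tending to one, because the design has operator norm at most a fixed multiple of $\sqrt n$. □

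For $\lambda,t>0$, write $U=u+\lambda Z$, $\nu=\sqrt{1+\lambda^2}$, and

$$P=\Pr(|U|\le t),\qquad Q=E[U]_t^2,\qquad A=tE(|U|-t)_+ .$$

**Lemma 1.**

*(a) $P\asymp\min(t/\nu,1)$ and $c\min(t^2,\nu^2)\le Q\le\min(t^2,\nu^2)$.*

*(b) $\lambda^2P-Q\ge A-1$.*

*(c) If $t\ge a_0\lambda$ with $a_0>0$, then, with constants also depending on $a_0$,*

$$A\ge c\lambda^2e^{-t^2/\lambda^2},\qquad\lambda^2(1-P)\le C(A+1).$$

*Proof.* The density of $U/\nu$ is bounded above, and is bounded below on a fixed neighborhood of zero, uniformly in $\lambda$. For $\lambda\le1$, this follows by conditioning on $Z$ and using (C-3). For $\lambda\ge1$, condition on $u$ and use $\Pr(|u|\le2)\ge3/4$. Together with $EU^2=\nu^2$, this gives (a).

Integration by parts gives

$$\lambda^2P=E\{(U-u)[U]_t\}=Q+A-E\{u[U]_t\}.$$

The function $u\mapsto E([U]_t\mid u)$ is odd and 1-Lipschitz, so $E\{u[U]_t\}\le Eu^2=1$. This gives (b).

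Jensen's inequality gives $A\ge t\lambda E(|Z|-t/\lambda)_+$, which yields the first bound in (c). For the second, use the Mills ratio bound $E(Z-z)_+\ge c\Pr(Z>z)/(1+z_+)$ at $z=(t-u)/\lambda$. On $u\ge-t$ we have $z\le2t/\lambda$, so

$$A\ge c\lambda^2\Pr(U>t,\ u\ge-t).$$

Finally, $\Pr(u<-t)\le(a_0\lambda)^{-2}$ and $1-P=2\Pr(U>t)$. □

We now rewrite (2) for criterion (1). Set

$$b=\mu/r^2,\qquad\lambda=r/\sigma,\qquad\gamma=b\lambda^2,\qquad t=\gamma+h,\qquad\theta=\gamma/t.$$

Then $\Psi(\sigma U)=\sigma\theta[U]_t$. Define

$$H(\lambda)=\theta P,\qquad D(\lambda)=\theta P-\theta^2Q/\lambda^2 .$$

With $\varrho=R_h/R_{LS}$, equations (2) and (3) become

$$EH(\lambda)=\kappa,\qquad ED(\lambda)=0,\qquad E\frac{\lambda^2}{\varrho+\lambda^2}=\kappa. \tag{5}$$

Lemma 1(a) and Chebyshev's inequality give, for $0\le h\le1$,

$$c\min\Big(\frac\gamma\nu,\frac\gamma{1+\gamma}\Big)\le H\le C\frac\gamma\nu,\qquad1-H\le\frac1\gamma+\frac{\nu^2}{\gamma^2}. \tag{6}$$

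**Lemma 2.** *There are constants $b_0,c_1,c_2,C_1$ such that the following hold for $0<b\le b_0$ and $0\le h\le1$, where $\lambda_b=\sqrt{\log(1/b)}/(2b)$.*

*(a) If $\nu\le c_1/b$, then $c_1\gamma/\nu\le D\le H\le C\gamma/\nu$.*

*(b) If $\nu>c_1/b$, then $\lambda\ge c_1/(2b)$ and $\lambda^2D\ge A/2-1$. In this range, $D>0$ if $c_2h>b$, while $\lambda^2(1-H)\le C_1(A+1)$ if $c_2h\le b$.*

*(c) If $\lambda\le\lambda_b$, then $D\ge cb\min(\lambda^2,1)$. If $\lambda>\lambda_b$, then $H\ge3/4$ and $D\ge-\lambda^{-2}$.*

*(d) If $\lambda=16\lambda_b$ and $h\le b/8$, then $-1\le\lambda^2D\le-1/2$ and $1-P\le t^{-2}$.*

*Proof.* By (6), we can choose $c_1\le1$ so that $H\ge2c_1\gamma/\nu$ whenever $\gamma\le\nu$. In case (a), $\gamma\le b\nu^2\le\nu$. Moreover,

$$\theta^2Q/\lambda^2\le\gamma^2/\lambda^2=b\gamma\le c_1\gamma/\nu .$$

This proves (a).

In case (b), for small $b_0$, we have $\lambda\ge\nu/2$, $t\ge c_1\lambda/2$ and $\gamma\ge1$. Hence $\theta\ge1/2$, $Q\ge c\lambda^2$, and $h/(2\gamma)\le1-\theta\le h/\gamma$. By Lemma 1(b),

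$$\lambda^2D=\theta\{(1-\theta)Q+\lambda^2P-Q\}\ge\theta\{c_2h/b+A-1\}. \tag{7}$$

This gives both claims about $D$. The remaining claim follows from $1-H\le h/\gamma+(1-P)$ and Lemma 1(c).

For the first claim in (c), part (a) covers $\nu\le c_1/b$. In the remaining range,

$$t^2/\lambda^2\le2b^2\lambda^2+2\le\tfrac12\log(1/b)+2,$$

so $A\ge c\lambda^2\sqrt b$. Then (b) gives $D\ge c\sqrt b-4b^2/c_1^2\ge b$. The claims for $\lambda>\lambda_b$ follow from (6) and (b).

In case (d), $t/(2\lambda)\ge4\sqrt{\log(1/b)}$. Therefore

$$E(U^2;|U|>t)\le4E(u^2;|u|>t/2)+4\lambda^2E\{Z^2;|Z|>t/(2\lambda)\}\to0$$

as $b\to0$, because the second term is at most $C\lambda^2b^4$. This gives $1-P\le t^{-2}$. Also $\theta\to1$, $(1-\theta)Q\le2h/b\le1/4$, and

$$\lambda^2P-Q\le-1+E(U^2;|U|>t).$$

The equality in (7) now gives $\lambda^2D\le-1/2$. The lower bound comes from (c). □

Below, $b_0$ is decreased when necessary, depending only on $f$.

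**Proof of the upper bounds in Theorems 1 and 2.**

Let $b$ correspond to the solution of (2). Suppose first that $b>b_0$. By (6), $H\ge c\min(\lambda^2,1)$, and $1-H\le C/\lambda^2$ for $\lambda\ge1$. Thus $H\ge\lambda^2/(C+\lambda^2)$ for all $\lambda$, and (5) gives $\varrho\le C$.

Suppose now that $b\le b_0$. Since $ED=0$, the function $D$ cannot be almost surely positive. Lemma 2 then shows that $c_2h\le b$ and $\Pr(\lambda>\lambda_b)>0$. As $\sigma\in[1,K]$, we obtain

$$b\ge c_2h,\qquad\lambda\ge\lambda_b/K\ \text{ almost surely}. \tag{8}$$

*Step 1: bounding $\varrho$ in terms of $b$.* Put

$$\varrho_0=\max\Big[1,\ 8C_1,\ \min\Big\{\Big(\frac4{c_1b}\Big)^{2/3},\ \frac{4K}{c_1b\lambda_b}\Big\}\Big].$$

We claim that, for every $\lambda\ge\lambda_b/K$,

$$\frac{\lambda^2}{\varrho_0+\lambda^2}\le H(\lambda)+\frac{\varrho_0}4D(\lambda). \tag{9}$$

If $\nu\le c_1/b$, use Lemma 2(a) and

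$$(\varrho_0+\lambda^2)/\nu\ge\max(\sqrt{\varrho_0},\lambda).$$

They reduce (9) to $c_1b\varrho_0\max(\sqrt{\varrho_0},\lambda)\ge4$, which holds by the definition of $\varrho_0$.

If $\nu>c_1/b$, then $\lambda^2\ge c_1^2/(4b^2)\ge\varrho_0$. Lemma 2(b) gives

$$\lambda^2\Big(1-H-\frac{\varrho_0}4D\Big)\le C_1(A+1)-\frac{\varrho_0A}8+\frac{\varrho_0}4\le\frac{\varrho_0}2\le\frac{\lambda^2\varrho_0}{\varrho_0+\lambda^2},$$

which is again (9).

Taking expectations in (9) and using (5) yields $\varrho\le\varrho_0$. Hence

$$\varrho\le C\Big[1+\min\Big\{b^{-2/3},\frac K{\sqrt{\log(1/b)}}\Big\}\Big]. \tag{10}$$

With (8), this proves $\varrho\le Ch^{-2/3}$ for $0<h\le1$ and every $\kappa<1$. Theorem 2(a) follows by using the first term of the minimum when $b\ge1/K$, and the second otherwise.

*Step 2: bounding $b$ in terms of $\Lambda$.* Let $\kappa\le1/2$. By Lemma 2(c) and $EH=\kappa$,

$$\Pr(\lambda>\lambda_b)\le4\kappa/3\le2/3.$$

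Using Lemma 2(c) again, together with (8),

$$0=ED\ge\frac{cb}3\min\Big(\frac{\lambda_b^2}{K^2},1\Big)-\frac{4\kappa}{3\lambda_b^2}.$$

Since $b\lambda_b^2\to\infty$ as $b\to0$, the minimum cannot equal one. Therefore $b\lambda_b^4\le C\Lambda^2$, that is,

$$b^{-3/2}\log(1/b)\le C\Lambda .$$

It follows that $b^{-3/2}\le C\Lambda/\log(e+\Lambda)$. Substitution in (10) completes the upper bound of Theorem 1. □

**Proof of the lower bound in Theorem 1.**

For equal scales $\sigma=1$, Lemma 1(a) gives $\kappa r^2=\theta^2Q\ge c(\theta P)^2=c\kappa^2$. Since $R_{LS}=\kappa/(1-\kappa)\le2\kappa$, we get $\varrho\ge c$. It remains to treat $M$ larger than a constant of our choice.

Fix a small $\epsilon\le1/8$, depending only on $f$, and put $b=\epsilon^{-1}M^{-3/2}$. This is small when $M$ is large, and

$$h\le b/8,\qquad b^{-3/2}\log(1/b)\le\epsilon^{3/2}\Lambda .$$

Set

$$\lambda_1=16\lambda_b,\qquad\lambda_2=b^{-1/3},\qquad\lambda_3=\lambda_1/K,$$

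and write $H_j,D_j$ for the values at these points. We have $b\lambda_1^4\le8^4\epsilon^3\kappa K^2$, so $\lambda_3\le1$. For small $\epsilon$, Lemma 2 gives

$$H_1\ge\tfrac34,\quad-\frac1{\lambda_1^2}\le D_1\le-\frac1{2\lambda_1^2},\quad D_2\asymp H_2\asymp b^{2/3},\quad0<D_3\le H_3\le\frac\kappa{8\lambda_1^2}.$$

For $\pi_1\in[\kappa/2,3\kappa/2]$, define

$$\pi_2=\frac{-\pi_1D_1-(1-\pi_1)D_3}{D_2-D_3},\qquad\pi_3=1-\pi_1-\pi_2 .$$

Then $\pi_2\asymp\kappa b^{-2/3}/\lambda_1^2$, all three masses are positive, and $\sum\pi_jD_j=0$. Moreover,

$$\tfrac34\pi_1\le\sum\pi_jH_j\le\pi_1+C\kappa/\lambda_1^2. \tag{11}$$

By continuity, some $\pi_1$ in the interval gives $\sum\pi_jH_j=\kappa$.

Let $G$ put mass $\pi_j$ at $\lambda_1/\lambda_j\in[1,K]$. Then $(r,\mu)=(\lambda_1,b\lambda_1^2)$ solves (2), so $R_h=\lambda_1^2$.

Take $\varrho_1=\epsilon_1b^{-2/3}$ with a small constant $\epsilon_1\le1$. Since $\varrho_1\le\lambda_2^2$, (11) gives

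$$\sum\pi_j\frac{\lambda_j^2}{\varrho_1+\lambda_j^2}\ge\pi_1\Big(1-\frac{\varrho_1}{\lambda_1^2}\Big)+\frac{\pi_2}2\ge\kappa+\frac\kappa{\lambda_1^2}\Big(cb^{-2/3}-\frac32\varrho_1-C\Big)>\kappa .$$

By (5), $\varrho>\varrho_1=\epsilon_1\epsilon^{2/3}M$. □

**Proof of Theorem 2(b).**

Take $h=0$ and define $\lambda_1,\lambda_2$ as above. Choose $b$ so that $\lambda_1=K\lambda_2$, which means $8b^{-2/3}\sqrt{\log(1/b)}=K$. Then $b^{-2/3}\asymp K/\sqrt{\log K}$.

Choose $\pi_1+\pi_2=1$ with $\pi_1D_1+\pi_2D_2=0$, and define $\kappa=\pi_1H_1+\pi_2H_2$. Lemma 2 gives

$$\pi_2\asymp\frac{b^{-2/3}}{\lambda_1^2}=K^{-2},\qquad H_2\le\tfrac12,\qquad1-H_1\le(b\lambda_1^2)^{-2}\le K^{-2}.$$

Thus $1-\kappa\asymp K^{-2}$. For $G$ with masses $\pi_1,\pi_2$ at $1,K$, we have $E\sigma^2\le C$ and

$$R_0=\lambda_1^2=K^2b^{-2/3}\asymp K^3/\sqrt{\log K}.$$

It remains to show that both competitors have error at most $CK^2$. Jensen's inequality in (3) gives $R_{LS}\le\kappa E\sigma^2/(1-\kappa)\le CK^2$.

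For unweighted median regression, let $(r,\mu)$ solve (2) with $w=1$ and $\eta=0$. Then

$$1/2\le\kappa=\Pr(|\sigma u+rZ|\le\mu)\le\mu/r .$$

Apply Lemma 1(b) and (c) with $\lambda=r/\sigma$ and $t=\mu/\sigma$ to get

$$r^2(1-P)\le C(r^2P-\sigma^2Q+2\sigma^2).$$

By (2), $E(r^2P-\sigma^2Q)=0$. Hence $R_{QR}\le2CE\sigma^2/(1-\kappa)\le C'K^2$. □

**Proof of Theorem 3.**

The function $w$ is positive and continuous on $[1,K]$. Take $\bar r^2=C_fR_{LS}$ and $\bar\mu=1$, and put $\lambda=\bar r/\sigma$ and $t=w(\sigma)/\sigma$. Then $P=\ell(\sigma)$, so the first equation of (2) holds by (3). Also

$$\lambda^2=C_fP/(1-P).$$

By Proposition 1(b), it suffices to prove $Q\le\lambda^2P$ for every $\sigma$.

*General errors.* Let $c_0\le1$ satisfy $P\ge c_0\min(t/\nu,1)$, as in Lemma 1(a). If $P\le c_0^2/2$, then

$$Q\le t^2\le(1+\lambda^2)P^2/c_0^2\le\lambda^2P,$$

provided $C_f\ge2/c_0^2$.

If $P>c_0^2/2$, then $t\ge c\lambda$. Lemma 1(c) gives $C_fP=\lambda^2(1-P)\le C(A+1)$. For large $C_f$ this forces $A\ge1$, and Lemma 1(b) gives the claim.

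*Normal errors.* Put $a=t/\nu$ and $m=E[Z]_a^2$, so that $P=2\Phi(a)-1$ and $Q=\nu^2m$. With $C_f=\pi/2$, the claim is

$$m(1-P)\le\tfrac\pi2P(P-m). \tag{12}$$

Let $g(a)=\Pr(Z>a)/E(Z-a)_+$ and $\alpha=\pi/2-1$. Since $P-m=a(1-P)/g$, inequality (12) is equivalent to

$$g(a)\le\alpha a+a/P .$$

The inequality $P^2\le1-e^{-2a^2/\pi}$ of Pólya (1949), together with $y/(1-e^{-y})\ge1+y/2$, gives

$$a/P\ge S(a):=\sqrt{(\pi+a^2)/2}.$$

It is enough to show that $\Delta=g-\bar g\le0$, where $\bar g=\alpha a+S$. We have $\Delta(0)=0$ and $g'=g^2-ag-1$. Therefore

$$\Delta'=(g+\bar g-a)\Delta+a\,k(a),\qquad k(a)=(\alpha^2-\alpha+\tfrac12)a+(\pi-3)S-\frac1{2S}.$$

The function $k$ is increasing. Put

$$N(a)=\exp\Big\{-\int_0^a(g(y)+\bar g(y)-y)\,dy\Big\}.$$

Since $\bar g(y)-y\ge y/4$ and $g(a)=O(a)$ as $a\to\infty$, the product $N\Delta$ vanishes at both $0$ and $\infty$. Its derivative $a\,k(a)N(a)$ can change sign only from negative to positive. Hence $\Delta\le0$, which proves (12).

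Finally, when all scales are equal, weights that are functions of $\sigma$ are constant. Equations (2) and (3) then give $\kappa=P$ and

$$\frac{R_{QR}}{R_{LS}}=\frac{m(1-P)}{P(P-m)}.$$

As $\kappa\to0$, we have $m\sim a^2$ and $P\sim a\sqrt{2/\pi}$, so the ratio tends to $\pi/2$. □
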